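# A SMOOTHED BOUND ON THE NUMBER OF EFFICIENT LABELS FOR THE SHORTEST PATH PROBLEM WITH ANY NUMBER OF RESOURCE WINDOWS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the shortest path problem with $L$ resources, a window for each resource at each node, and wastage (waiting) permitted. The network, the windows and the cost function are fixed in advance. The resource consumptions are independent random variables with bounded densities.

We show that the expected number of efficient labels at a node is at most a polynomial raised to the power $L^*+1$, where $L^*\le\min\{L,\kappa\ln\Delta\}$. Here $\Delta$ bounds the in-degrees, and $\kappa\ge1$ bounds the squared window widths measured in units of the noise. The exponent therefore stops growing with $L$. On acyclic networks with additive costs, labelling takes polynomial time with high probability for any number of resources if $\Delta$ and $\kappa$ are bounded. It takes quasi-polynomial time if $\kappa$ is polylogarithmic.

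For Gaussian consumptions whose means call for no waiting, we prove a bound which decreases with $L$ beyond a threshold. On an explicit family, the number of labels first rises and then falls. Lower bounds show that $L^*$ is the right parameter, up to logarithmic factors in the exponent.

## RÉSUMÉ

Nous étudions le plus court chemin avec $L$ ressources, des fenêtres à chaque nœud et attente permise, lorsque les consommations sont des variables aléatoires indépendantes à densités bornées. L'espérance du nombre d'étiquettes efficaces est majorée par un polynôme élevé à la puissance $L^*+1$, où $L^*$ est borné en fonction des degrés et de la largeur relative des fenêtres, quel que soit $L$. Dans une famille gaussienne explicite, ce nombre croît puis décroît avec $L$.

---

The dynamic programming table for the shortest path problem with resource constraints (SPPRC) grows exponentially with the number of resources. Yet Desrochers [DESR86] reported that one of his two implementations became faster when constraints were added. In a series with 500 nodes, passing from three resources to five multiplied the number of states by 14, while the number of efficient labels fell from 4578 to 2513. He attributed the speed-up to the loss of feasible arcs.

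This paper identifies a mechanism which limits the number of labels even when no arc is lost. A noisy resource cannot stay inside its windows for long without waiting, and once it waits it carries no information about the earlier part of the path. Only a limited number of resources can then distinguish between long paths.

## 1. THE PROBLEM

Let $G=(N,A)$ be a network with source $p$, $n$ nodes and $m$ arcs. Parallel arcs are allowed, and all in-degrees are at most $\Delta$, where $\Delta\ge2$. All paths are elementary.

For $\ell=1,\ldots,L$, arc $e$ consumes $d_e^\ell$ units of resource $\ell$, and node $j$ has a window $[a_j^\ell,b_j^\ell]$ of width at most $W_\ell$, where $W_\ell>0$. Along a path we set $T_p^\ell=a_p^\ell$ and
$$T_j^\ell=\max\{a_j^\ell,\;T_i^\ell+d_e^\ell\},\qquad e=(i,j).$$
The path is *feasible for $\ell$* if $T_j^\ell\le b_j^\ell$ at each of its nodes. It is *feasible* if this holds for every $\ell$. The SPPRC asks for a cheapest feasible path from $p$ to a given sink.

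We measure each resource from the bottom of its window. The *increment* of $e=(i,j)$ is $X_e^\ell=a_i^\ell+d_e^\ell-a_j^\ell$, and $X^\ell(S)$ is the sum of the increments on a path $S$. For a path $x$ from $p$ to $j$, let $\tau^\ell(x)=T_j^\ell-a_j^\ell$. Each arc replaces $\tau$ by $\max\{0,\tau+X\}$. As in Lindley's queueing recursion [LIND52], this gives
$$\tau^\ell(x)=\max\{X^\ell(S)\;:\;S\text{ is a suffix of }x\},\tag{1}$$
where the empty suffix is allowed.

The *label* of a feasible path $x$ is $(\tau^1(x),\ldots,\tau^L(x),c(x))$, where $c(x)$ is its cost. A label at $j$ is *efficient* if no different label at $j$ is less than or equal to it in every component. Let $\Lambda_j$ be the number of efficient labels at $j$.

### The perturbation model

The network and the windows are arbitrary. We make two assumptions.

1. The $d_e^\ell$ are independent, and $d_e^\ell$ has a density bounded by $\phi_\ell$. For example, arbitrary nominal values may receive uniform or Gaussian noise. No sign condition is needed.
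2. The cost $c(x)$ is a fixed function of $x$ and of the consumptions on its arcs, nondecreasing in these consumptions. This includes fixed arc costs of either sign, and costs such as working time minus fixed prices.

The *relative width* of resource $\ell$ is $\omega_\ell=\phi_\ell W_\ell$. We number the resources so that $\omega_1\ge\cdots\ge\omega_L$, and put $\kappa_\ell=\max\{1,\omega_\ell^2\}$.

**Definition 1.** The *effective number of resources* $L^*$ is the largest $r\in\{1,\ldots,L\}$ such that $r\le\kappa_r\ln\Delta$. If there is no such $r$, then $L^*=0$.

Thus $L^*\le\min\{L,\kappa_1\ln\Delta\}$. More generally, $L^*\le\max\{g,\kappa_{g+1}\ln\Delta\}$ for every $g<L$, so a few very wide resources do little harm. Our main result, Theorem 2, is
$$\mathbb E\,\Lambda_j\le 2\,\bigl(3L(1+m\omega_1)\bigr)^{66(L^*+1)}.$$
We have not tried to optimize the constants.

## 2. LITERATURE REVIEW

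### Labelling algorithms

Desrosiers, Pelletier and Soumis [DESR83] treat one resource with windows, and Desrochers [DESR86] treats several. Later developments are surveyed in [IRNI05]. For integer data, the analysis of [DESR86] bounds the number of labels at $j$ by the number of states, $\prod_\ell(b_j^\ell-a_j^\ell+1)$.

### Smoothed analysis of Pareto sets

Smoothed analysis is due to Spielman and Teng [SPIE04]. Consider a fixed set of binary vectors of length $\nu$, with one arbitrary objective and $L$ linear objectives whose coefficients have densities bounded by $\phi$.

For $L=1$, polynomial bounds on the expected number of Pareto optima were obtained in [BEIE04, BEIE07]. Their use for bicriteria shortest paths is described in [ROGL20]. Röglin and Teng [ROGL09] obtained a polynomial bound for each fixed $L$. Moitra and O'Donnell [MOIT12] reduced it to $O(\nu^{2L}\phi^{L(L+1)/2})$, and Brunsch and Röglin [BRUN15] to $O(\nu^{2L}\phi^L)$ for unimodal densities. The lower bound $\Omega(\nu^{L-1.5}\phi^L)$ of [BRUN14] shows that the exponent must grow with $L$ in that setting. Growth with the dimension also occurs for independent points [BENT78].

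These results do not cover the SPPRC. By (1), its resources are not linear, and its set of feasible paths depends on the perturbation. Section 3 overcomes these two obstacles. It borrows from [BEIE07, MOIT12] the idea of identifying an efficient solution by a short certificate which leaves some random variables unexposed. Our certificate differs in that the solution avoids every exposed arc, so that monotonicity can replace linear algebra. Section 4 then shows that windows remove the growth of the exponent with $L$. We know of no earlier bound of this kind.

### Two facts from probability

**Fact A** ([RUDE15], Theorem 1.2, a consequence of results of Rogozin and Ball). A sum of $s$ independent variables with densities bounded by $\phi$ has a density bounded by $\sqrt2\,\phi/\sqrt s$.

**Fact B** (the standard maximal inequality). If $G_1,\ldots,G_h$ are independent $\mathcal N(0,\sigma^2)$ variables, then
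$$\Pr\Bigl[\max_{t\le h}|G_1+\cdots+G_t|\ge z\Bigr]\le2e^{-z^2/(2h\sigma^2)}.$$

## 3. THE PRINCIPLE OF ARC DELETION

Fix a list of all paths. Write $y\prec x$ if $c(y)<c(x)$, or if the costs are equal and $y$ comes first in the list. A path is *$J$-feasible* if it is feasible for every resource in the set $J$.

**Definition 2.** Let $\mathcal S$ be a family of paths from $p$ to $j$. A $J$-feasible path $x\in\mathcal S$ is *$J$-minimal in $\mathcal S$* if no $J$-feasible $y\in\mathcal S$ satisfies both $y\prec x$ and $\tau^\ell(y)\le\tau^\ell(x)$ for all $\ell\in J$.

When $J$ contains all resources and $\mathcal S$ contains all paths to $j$, we simply say *minimal*. The first feasible path in the list which carries a given efficient label is minimal. It therefore suffices to count minimal paths.

**Lemma 1.** *Fix $\mathcal S$, $J$ and the consumptions of the resources outside $J$. The expected number of $J$-minimal paths in $\mathcal S$ is at most $\prod_{\ell\in J}(1+m\omega_\ell)$.*

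**Proof.** Renumber so that $J=\{1,\ldots,r\}$. Choose a positive integer $M$ and let $\varepsilon_\ell=W_\ell/M$. Consider the sums $X^\ell(S)$ over suffixes $S$ of paths in $\mathcal S$. Call $M$ *fine* if, for each $\ell\in J$, any two distinct values among these sums differ by more than $\varepsilon_\ell$. For each outcome, all sufficiently large $M$ are fine.

*1) The certificate.* Suppose that $M$ is fine and $x$ is $J$-minimal. For $\ell=1,\ldots,r$ in turn, we define a threshold $t_\ell\ge\tau^\ell(x)$ and possibly an arc $e_\ell$ which is not on $x$.

Let $Y_\ell$ be the set of $J$-feasible paths $y\in\mathcal S$ such that $y\prec x$, $y$ avoids the arcs $e_k$ with $k<\ell$, and
$$\tau^k(y)\le t_k\quad(k<\ell),\qquad \tau^k(y)\le\tau^k(x)\quad(k>\ell).$$
We shall choose $t_\ell$ so that
$$\tau^\ell(y)>t_\ell\quad\text{for all }y\in Y_\ell.\tag{2}$$

First note that every $y\in Y_\ell$ has $\tau^\ell(y)>\tau^\ell(x)$. For $\ell=1$ this is the minimality of $x$. For $\ell>1$, a counterexample would belong to $Y_{\ell-1}$ and would contradict (2) for $\ell-1$.

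If $Y_\ell$ is empty, put $t_\ell=W_\ell$ and choose no arc.

Otherwise, let $y\in Y_\ell$ minimize $\tau^\ell$, with value $\beta\in(0,W_\ell]$. Let $t_\ell$ be the multiple of $\varepsilon_\ell$ such that $t_\ell<\beta\le t_\ell+\varepsilon_\ell$. Then (2) holds, and fineness gives $\tau^\ell(x)\le t_\ell$.

Let $S$ be the shortest suffix of $y$ with $X^\ell(S)=\beta$. If all its arcs were on $x$, then $S$ would be a suffix of $x$, because $x$ is elementary and also ends at $j$. By (1) this would give $\tau^\ell(x)\ge\beta$, which is false. Choose for $e_\ell$ an arc of $S$ which is not on $x$.

The suffixes of $y$ which omit $e_\ell$ are shorter than $S$. Their sums are therefore less than $\beta$, and by fineness they are at most $t_\ell$. We have shown that
$$\begin{gathered}\text{some }y\in Y_\ell\text{ has }\tau^\ell(y)\le t_\ell+\varepsilon_\ell,\text{ and}\\ X^\ell(S')\le t_\ell\text{ for every suffix }S'\text{ of }y\text{ which omits }e_\ell.\end{gathered}\tag{3}$$
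The list of thresholds and arcs is the *certificate* of $x$.

*2) The certificate determines $x$.* Consider the $J$-feasible paths of $\mathcal S$ which avoid all the $e_\ell$ and satisfy $\tau^\ell\le t_\ell$ for all $\ell\in J$. The path $x$ is one of them, and it is the first for $\prec$. Indeed, an earlier one would lie in $Y_r$ and contradict (2). (If $J$ is empty, the lemma is trivial.)

*3) The probability of a certificate.* Fix a possible certificate, and let $I$ be the set of indices for which it contains an arc. Put $u_\ell=X^\ell_{e_\ell}$ for $\ell\in I$, and condition on all the other consumptions.

The paths considered in part 2 avoid the arcs $e_\ell$. Hence the only candidate $x$, together with its cost and its resource values, is now determined. If there is no candidate, the certificate cannot occur. Otherwise, define the sets $Y_\ell$ from this $x$, and let $A_\ell$ be the event that (2) and (3) hold. The paths of $Y_\ell$ avoid $e_k$ for $k<\ell$, so $A_\ell$ depends only on the $u_k$ with $k\ge\ell$.

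Fix the $u_k$ with $k>\ell$. Suppose that $A_\ell$ holds at some value of $u_\ell$, and let $y$ be as in (3). Decrease $u_\ell$ by at least $\varepsilon_\ell$. The path $y$ remains feasible for $\ell$, its other resources do not change, and its cost does not increase. So it remains in $Y_\ell$. All its suffix sums for resource $\ell$ are now at most $t_\ell$, so (2) fails.

The values of $u_\ell$ for which $A_\ell$ holds thus lie in an interval of length $\varepsilon_\ell$. Integrating the $u_\ell$ in increasing order of $\ell$ gives
$$\Pr\Bigl[\bigcap_{\ell\in I}A_\ell\Bigr]\le\prod_{\ell\in I}\phi_\ell\varepsilon_\ell .$$

*4) Summation.* For each $\ell\in I$ there are at most $m$ choices of arc and $M$ choices of threshold. The expected number of $J$-minimal paths, counted only when $M$ is fine, is therefore at most
$$\sum_{I\subseteq J}\prod_{\ell\in I}mM\phi_\ell\varepsilon_\ell=\prod_{\ell\in J}(1+m\omega_\ell).$$
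Let $M\to\infty$ and apply Fatou's lemma. Q.E.D.

In particular,
$$\mathbb E\,\Lambda_j\le\prod_{\ell=1}^L(1+m\omega_\ell).\tag{4}$$
This has the form of the classical state count, but it does not depend on the precision of the data. It is still exponential in $L$.

## 4. THE EFFECTIVE NUMBER OF RESOURCES

Let $s_\ell=\lceil64\kappa_\ell\rceil$.

**Definition 3.** Let $S$ be a path with $k$ arcs. Cut from it $\lfloor k/s_\ell\rfloor$ consecutive blocks of $s_\ell$ arcs. Resource $\ell$ is *persistent on $S$* if the sum of its increments on each block lies in $[-W_\ell,W_\ell]$.

**Lemma 2.**

1) *Resource $\ell$ is persistent on $S$ with probability at most $e^{-\lfloor k/s_\ell\rfloor}$.*

2) *If it is not persistent, then all paths from $p$ which end with $S$ and are feasible for $\ell$ have the same value of $\tau^\ell$.*

**Proof.**

1) The blocks are independent. By Fact A, each block sum lies in $[-W_\ell,W_\ell]$ with probability at most $2\sqrt2\,\omega_\ell/\sqrt{s_\ell}\le\sqrt2/4<1/e$.

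2) Take a block whose sum lies outside this interval, and a path $x$ as in the statement. If $x$ did not wait within the block, the block sum would be the difference of two numbers in $[0,W_\ell]$, which is impossible. So $\tau^\ell$ is zero at some node of $S$. The maximum in (1) is then attained by a suffix of $S$, and $\tau^\ell(x)$ equals the largest suffix sum of $S$. Q.E.D.

**Theorem 1.** *In the model of Section 1, for every node $j$ and every integer $k\ge0$,*
$$\mathbb E\,\Lambda_j\le2\Delta^k\prod_{\ell=1}^L\Bigl(1+m\omega_\ell\,e^{-\lfloor k/s_\ell\rfloor}\Bigr).\tag{5}$$

**Proof.** At most $1+\Delta+\cdots+\Delta^{k-1}\le\Delta^k$ paths from $p$ to $j$ have fewer than $k$ arcs. Every other path ends with one of at most $\Delta^k$ suffixes of $k$ arcs. Fix such a suffix $S$, and let $i$ be its first node. It suffices to show that the expected number of minimal paths ending with $S$ is at most the product in (5).

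Condition on all consumptions on $S$. This determines the set $J$ of resources which are persistent on $S$. Next, condition on all consumptions of the resources outside $J$. The remaining variables are still independent and have their original densities.

Let $\mathcal S$ be the family of paths $y$ from $p$ to $i$ such that $yS$ is elementary and is feasible for every resource outside $J$. This family is now fixed, and its paths use no arc of $S$. Give $y$ the cost and the list position of $yS$.

We claim that if $xS$ is minimal, then $x$ is $J$-minimal in $\mathcal S$. Suppose instead that some $J$-feasible $y\in\mathcal S$ has $y\prec x$ and $\tau^\ell(y)\le\tau^\ell(x)$ for all $\ell\in J$.

- For $\ell\in J$, monotonicity of the recursion shows that $yS$ is feasible for $\ell$ and that $\tau^\ell(yS)\le\tau^\ell(xS)$.
- For $\ell\notin J$, the path $yS$ is feasible for $\ell$ by the definition of $\mathcal S$. Lemma 2 gives $\tau^\ell(yS)=\tau^\ell(xS)$.

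Since $yS\prec xS$, this contradicts the minimality of $xS$.

By Lemma 1, the conditional expected number of minimal paths ending with $S$ is at most $\prod_{\ell\in J}(1+m\omega_\ell)$. The events $\ell\in J$ are independent for different $\ell$, so
$$\mathbb E\prod_{\ell\in J}(1+m\omega_\ell)=\prod_{\ell=1}^L\bigl(1+m\omega_\ell\Pr[\ell\in J]\bigr).$$
Part 1 of Lemma 2 completes the proof. Q.E.D.

The factor $\Delta^k$ in (5) is paid once, whereas lengthening the suffix reduces the contribution of every resource. We now balance these two effects.

**Theorem 2.** *In the model of Section 1, let $Z=3L(1+m\omega_1)$. Then, for every node $j$,*
$$\mathbb E\,\Lambda_j\le2Z^{66(L^*+1)}.$$

**Proof.** If $L^*=L$, use (4). Otherwise put $\kappa=\kappa_{L^*+1}$, so that $\kappa\ln\Delta<L^*+1$. Let $b=\lfloor\ln Z\rfloor$, and apply (5) with $k=b\,s_{L^*+1}\le65b\kappa$. Then
$$\Delta^k\le e^{65b(L^*+1)}\le Z^{65(L^*+1)}.$$
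Each of the first $L^*$ factors of the product is at most $Z$. For $\ell>L^*$ we have $\lfloor k/s_\ell\rfloor\ge b$ and $e^b\ge Lm\omega_1$. Each of these remaining factors is thus at most $1+1/L$, and their product is at most $e\le Z$. Q.E.D.

The same proofs apply within any fixed family of paths. An additional unperturbed resource with $v$ possible values at $j$, such as a number of tasks, therefore multiplies the bounds by at most $v$: one treats each value separately.

## 5. THE ALGORITHM

Suppose now that $G$ is acyclic and that the cost is a sum over the arcs. We use the pulling recursion of [DESR86] in topological order.

**Step 1. Initialization.** Give the source the zero label.

**Step 2. Pulling.** At the next node $j$, extend every stored label of every predecessor along the arcs into $j$. Discard the infeasible extensions.

**Step 3. Dominance.** Compare the extensions in pairs and store the efficient labels. Return to Step 2 until all nodes have been treated.

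Extension is monotone, so each efficient label at $j$ extends an efficient label at a predecessor. The algorithm thus stores exactly $\Lambda_j$ labels at $j$.

**Corollary 1.** *For an acyclic network with additive costs in the model of Section 1, and for $0<\delta<1$, the algorithm solves the SPPRC exactly. With probability at least $1-\delta$, the number of arithmetic operations is*
$$O\bigl(Lm^2n^2\delta^{-2}Z^{132(L^*+1)}\bigr).$$

**Proof.** Put $\Lambda=\sum_j\Lambda_j$. There are at most $m\Lambda$ extensions, so the work is $O(Lm^2\Lambda^2)$. Apply Markov's inequality and Theorem 2. Q.E.D.

For $\delta$ equal to an inverse polynomial, this time is:

- polynomial when $L$ is fixed and $\omega_1$ is polynomially bounded;
- polynomial for arbitrary $L$ when $\Delta$ and $\omega_1$ are bounded;
- quasi-polynomial for arbitrary $L$ and $\Delta$ when $\omega_1$ is polylogarithmic.

## 6. WHEN ADDITIONAL CONSTRAINTS REDUCE THE WORK

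A resource whose increments are always negative has no effect on the labels. The worst case in the model of Section 1 therefore cannot decrease with $L$. A decrease does occur when the added resources have no built-in waiting.

In this section all windows have width at most $W$. The increments are independent Gaussian variables with variance $\sigma^2$ and nonnegative means. The last condition says that the mean consumptions never call for waiting. Put
$$\theta=(W/\sigma)^2,\qquad\rho=\frac{L}{\theta\ln\Delta},$$
and assume $\theta\ge1$.

A *chain* has nodes $p=0,1,\ldots,H$, with $\Delta$ parallel arcs from each node to the next. In the *centred chain*, every window has width $W$. The increments have mean $W/2$ in the first stage and mean zero afterwards.

**Theorem 3.** *Under these Gaussian assumptions:*

1) *In any network, if $\rho\ge144$, the expected number of feasible paths ending at a given node is at most $4\Delta^{2\theta/\ln\rho}$.*

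2) *In the centred chain, $\mathbb E\,\Lambda_h\ge\frac12\Delta^{h/2}$ for every integer $h$ with*
$$1\le h\le\min\Bigl\{H,\ \frac{L-1}{3\ln\Delta},\ \frac{\theta}{16\ln(48\rho+2)}\Bigr\}.$$

**Proof.**

1) Let $h=\lceil2\theta/\ln\rho\rceil\le2\theta$. The inequality $(z+u)^2\le2z^2+2u^2$ shows that a standard Gaussian variable exceeds $z\ge0$ with probability at least $e^{-z^2}/3$. Hence the increments of one resource on $h$ given arcs sum to more than $W$ with probability at least
$$\pi_0=\tfrac13e^{-\theta/h}\ge\tfrac13\rho^{-1/2}.$$
If this happens on consecutive arcs of a path, the path is infeasible. Moreover,
$$L\pi_0\ge\tfrac13\sqrt\rho\,\theta\ln\Delta\ge4\theta\ln\Delta\ge h\ln(2\Delta).$$
A path with $t$ arcs is therefore feasible with probability at most $(2\Delta)^{-h\lfloor t/h\rfloor}$. The expected number of feasible paths is at most
$$\sum_{t\ge0}\Delta^t(2\Delta)^{-h\lfloor t/h\rfloor}=\Bigl(\sum_{t<h}\Delta^t\Bigr)\Bigl(\sum_{q\ge0}2^{-hq}\Bigr)\le4\Delta^{h-1}.$$
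Finally, $h-1<2\theta/\ln\rho$.

2) Fix a path $x$ to node $h$. Call it *regular* if, for every resource, all partial sums of its increments lie in $[0,W]$. A regular path is feasible and has $\tau^\ell(x)=X^\ell(x)$.

Put $z=\theta/h\ge16\ln(48\rho+2)$. By Fact B, a given resource violates regularity with probability at most $\eta=2e^{-z/8}\le1/2$. Since $ze^{-z/16}\le6$,
$$2\eta L=4\rho ze^{-z/8}\,h\ln\Delta\le24\rho e^{-z/16}\,h\ln\Delta\le\tfrac12h\ln\Delta.$$
So $x$ is regular with probability at least $e^{-2\eta L}\ge\Delta^{-h/2}$.

For another path $y$ to node $h$, the event that $X^\ell(y)\le X^\ell(x)$ for all $\ell$ has probability $2^{-L}$. The probability that some such $y$ exists is at most $\Delta^h2^{-L}$. This is at most $\frac12\Delta^{-h/2}$, because $\Delta^{3h/2}\le e^{(L-1)/2}\le2^{L-1}$.

Suppose that $x$ is regular and no such $y$ exists. Then every other path $y$ has $\tau^\ell(y)\ge X^\ell(y)>\tau^\ell(x)$ for some $\ell$. The label of $x$ is thus efficient and belongs to no other path. Summing over the $\Delta^h$ choices of $x$ gives the result. Q.E.D.

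Take the centred chain with $H=\lceil\theta\rceil$, and let $F(L)=\ln\max_h\mathbb E\,\Lambda_h$. Theorem 3 and (4) give the following estimates, up to additive terms $O(\ln\Delta)$.

| Number of resources | $F(L)$ |
|---|---|
| $L\le\theta\ln\Delta$ | between $\Omega(L)$ and $O(L\ln(m\theta))$ |
| $L\ge144\,\theta\ln\Delta$ | $\Theta(\theta\ln\Delta/\ln\rho)$ |

For large $\theta$, the number of labels grows exponentially with $L$ until $L$ is of order $\theta\ln\Delta$. It then falls, although the dimension of the state space continues to grow.

## 7. LOWER BOUNDS AND COMPLEXITY

We first show that the exponential dependence on $L^*$ is necessary for every list of widths.

**Corollary 2.** *Given $\Delta$ and the bounds $\phi_\ell,W_\ell$, there is a chain with at most $L^*\Delta$ arcs which respects these bounds and has a node with*
$$\mathbb E\,\Lambda_j\ge\frac{e^{(L^*-1)/12}}{2\sqrt\Delta}.$$

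**Proof.** Put $r=L^*$ and $h=\lfloor(r-1)/(6\ln\Delta)\rfloor$. If $h\le0$, the source alone suffices.

Otherwise $r>\ln\Delta$, so $\kappa_r=\omega_r^2$. Use the centred chain with $h$ stages for the first $r$ resources, scaling each so that its Gaussian density is bounded by $\phi_\ell$ and $\theta=2\pi\omega_r^2$. Their windows then have width $\omega_r/\phi_\ell\le W_\ell$. Give the other resources negative increments.

For these $r$ resources we have $\rho\le1/(2\pi)$. Hence
$$\frac{\theta}{16\ln(48\rho+2)}\ge\frac{2\pi r}{16\ln10\,\ln\Delta}\ge h,$$
and part 2 of Theorem 3 applies. Q.E.D.

For $\omega_1=1$, $L\le m$ and $\Delta\le m$, Theorem 2 gives $m^{O(\log m)}$ labels. The next example shows that this cannot be improved to a polynomial.

**Theorem 4.** *Consider a chain with $k$ stages and windows of width 1. Let the increments be uniform on $[0,1]$ in the first stage and on $[-1,0]$ afterwards, so that all $\omega_\ell=1$. If $L\ge2\,k!\,(k\ln\Delta+1)$, then $\mathbb E\,\Lambda_k\ge\Delta^k/2$. With $\Delta=L$ and the largest such $k$, this is $m^{(1-o(1))\ln m/\ln\ln m}$.*

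**Proof.** Every path $x$ to node $k$ is feasible, and $\tau^\ell(x)=\max\{0,X^\ell(x)\}$. This value is positive with probability
$$\int_0^1\frac{u^{k-1}}{(k-1)!}\,du=\frac1{k!}.$$
For $y\ne x$, a tie at a positive value has probability zero, and the pair $(\tau^\ell(x),\tau^\ell(y))$ is exchangeable. Hence $\Pr[\tau^\ell(y)>\tau^\ell(x)]\ge1/(2\,k!)$.

The probability that some $y\ne x$ has $\tau^\ell(y)\le\tau^\ell(x)$ for all $\ell$ is therefore at most $\Delta^ke^{-L/(2k!)}\le1/e$. Sum over $x$. For the last assertion, $m=kL$ and $k=(1-o(1))\ln L/\ln\ln L$. Q.E.D.

No arc or path is ever infeasible in this example. The bound of Theorem 2 holds there because of waiting alone.

Waiting is also indispensable. If it is forbidden, the usual recursion must keep a label for each attainable resource value. Take one resource, windows of width 1, increments uniform on $[-1,1]$ and a chain with $\Delta=4$. Each step is feasible with probability $1/2$, so node $H$ has $2^H$ distinct attainable values in expectation.

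Finally, the dependence on $L^*$ is not peculiar to labelling. We use the randomized Exponential Time Hypothesis. By the sparsification lemma [IMPA01], it implies that no bounded-error algorithm decides 3-SAT formulas with $M$ clauses in time $2^{o(M)}$. An algorithm for our problem may read the binary digits of its input on demand.

**Theorem 5.** *Under this hypothesis, no algorithm decides feasibility for all Gaussian chains with $\Delta=2$ in time $2^{o(L^*/\log L^*)}\,\mathrm{poly}(m,L)$ and with success probability at least $3/4$. The probability is taken over the perturbation and the coins of the algorithm.*

**Proof.** Take a formula with $M$ clauses of three literals, and pad it to $h=3M$ variables. Build a chain with $h$ stages, whose two arcs in each stage represent the two values of a variable. Give each clause $h$ resources, so that $L\le h^2$.

Put $\sigma=1$, $U=\sqrt{24h\ln h}$ and $W=7U/2$. For a resource of a clause, the mean increment of an arc is $U$ times the number of literals of that clause which the arc makes false. Add a further $U$ in the first stage. By Fact B, the accumulated noise of a given resource on a given path ever reaches $U/2$ in absolute value with probability at most $2h^{-3}$.

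On the path of a satisfying assignment, all mean partial sums lie in $[U,3U]$. This path is thus feasible with probability at least $1-2/h$.

Any other assignment falsifies a clause, and the $h$ resources of that clause have mean total $4U$. Its path is feasible with probability at most $(2h^{-3})^h$. A union bound over the $2^h$ paths shows that feasibility agrees with satisfiability with probability $1-o(1)$.

Here $L^*=\Theta(h\log h)$. The requested digits of the Gaussian variables can be sampled with polynomial overhead and negligible error. The supposed algorithm would therefore decide the formula in time $2^{o(M)}$. Q.E.D.

On these instances, part 1 of Theorem 3 gives $2^{O(h)}$ expected labels. Under the hypothesis, labelling is thus optimal for them up to a constant factor in the exponent.

## 8. CONCLUSION

With independent noise and waiting permitted, the number of efficient labels is governed by $L^*$ rather than by $L$. The exponent stops growing once the number of resources reaches the squared relative window width times the logarithm of the in-degree. For Gaussian resources without built-in waiting, sufficiently many further resources reduce the bound. The effect observed in [DESR86] thus has a provable counterpart, although our constants are too large to predict those particular tests.

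Three limitations remain. First, the general upper and lower bounds differ by logarithmic factors in the exponent. Second, on networks with cycles we bound the number of efficient labels of elementary paths, but not the time needed to find them. Third, the cost function is fixed before the perturbation, so dual prices computed from the perturbed data during column generation are not covered.
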